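# Low-Confidence Example Selection Is Instance-Optimal for Solomonoff Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan and Mei (2025) appealed to Solomonoff induction to motivate a rule for building few-shot prompts: repeatedly add the example on which the model is least confident. We determine how close this rule comes to the best possible prompt. For general Bayesian predictors it can be arbitrarily bad. For Solomonoff's operator induction, which reads an unordered collection of examples, we prove two results. (1) The rule is **optimal up to a constant factor on every dataset**, with no assumption on the labels, even against prompts made of invented examples. (2) For binary labels, if some $s$ examples give confidence above $\theta>1/2$ on the dataset, the rule removes all errors within $s/(1-h(\theta))+O(1)$ examples, where $h$ is binary entropy, and **this constant is sharp**. We extend the guarantee to noisy labels and test distributions, and identify the required number of examples with one-way communication complexity. For Solomonoff's sequential predictor on $\ell$-bit inputs, the worst-case ratio is $\Theta(\ell)$, and the rule needs essentially at most one example per bit of the best prompt of any kind.

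## 1 Introduction

Large language models (LLMs) are often described as approximations to Solomonoff induction. Wan and Mei (2025) drew a practical prediction from this view: a few-shot prompt should consist of examples whose correct labels receive low probability. They supported it with experiments and with Solomonoff's convergence theorem. That theorem averages over sampled data, so it does not cover selected examples or compare selection rules. How much better could another prompt be?

For an ordinary Bayesian predictor, it could be much better. Choosing examples is a covering problem, and a greedy rule can take arbitrarily many where two suffice (Section 5).

We show that a universal prior removes this obstacle. Suppose that $s$ examples teach a binary dataset. Their posterior occupies roughly a $2^{-s}$ share of the prior, or more. A universal prior also gives weight to every noisy majority vote of programs drawn from that posterior. These votes explain any $t$ examples from the dataset at a cost of $O(s)$ bits plus a small cost per example. Each low-confidence example costs more than that, so there can be only $O(s)$ of them in a row.

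For instance, if *any* $s$ examples give 99% confidence throughout a binary dataset, low-confidence selection removes every error with at most $1.09s+O(1)$ examples.

Solomonoff defined a predictor for unordered question–answer pairs and another for sequences. Sections 4.1–4.4 treat the first. Section 4.5 treats the second, for which a competing prompt can hide a program inside its inputs.

## 2 Related Works

Lattimore, Hutter and Gavane (2011) showed that the normalized sequential predictor eventually learns computable labels on arbitrary inputs. Bauwens and Kuznetsov (2026) gave quantitative bounds. Hou (2026) reports a squared-error bound of Milovanov that is linear in the complexity of the labeling rule. Hou also steers the predictor toward a distribution, in a setting without inputs, by appending blocks whose probability it underestimates. Like the halving bound (Littlestone, 1988), these upper bounds depend on a description of the target. We compare with the best prompt for the given dataset, which can have exponentially fewer examples than the target has bits.

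Machine teaching relates example selection to set cover (Goldman and Kearns, 1995). Its guarantees for Bayesian and black-box learners lose factors that grow with the hypothesis class or the inverse prior weight of the target (Singla et al., 2014; Dasgupta et al., 2019). Our factor depends on neither.

Several tools come from elsewhere. Sampling a small committee from a weighted vote appears in Schapire et al. (1998). Amplifying a distribution over hypotheses by majority appears in private learning (Beimel et al., 2013; Alon et al., 2024). Our sharpness proof adapts the covering codes behind classical random access codes (Ambainis et al., 2002), and the new step is to make a universal predictor decode one. Encoding a target in the choice of examples is known as collusion (Goldman and Mathias, 1996).

## 3 Preliminaries

### 3.1 Prefix Complexity and the Solomonoff Prior

Logarithms have base 2, $h$ is binary entropy, and $K$ is prefix complexity. The complexity of a function is that of a simplest program for it. The Solomonoff prior $M$ is a universal lower semicomputable semimeasure on binary strings. It is the limit of a computable nondecreasing sequence of rational semimeasures $M_\tau$.

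We use the coding theorem and its conditional form (Li and Vitányi, 2019). If $P\ge0$ is lower semicomputable and $\sum_vP(v)\le1$, then

$$
P(v)\le 2^{K(P)-K(v)+O(1)}\le 2^{K(P)+O(1)}M(v). \tag{1}
$$

Inputs are Elias gamma codes of positive integers. They form a prefix-free set and can encode any finite object. There are $q\ge2$ labels, written as strings of equal length. An *example* is an input–label pair $z=(x,y)$.

Throughout, $\theta\in(\frac12,1)$ and $\theta'\in[\frac12,1)$ are fixed rationals. Implicit constants may depend on $\theta,\theta',q$ and the reference machines, but never on the data.

### 3.2 Operator Induction

An *operator* is a total computable map from inputs to rational probability vectors on the labels. If program $i$ computes an operator $\nu_i$, give it weight $w_i=2^{-K(i)}$. Write $\nu_i(z)=\nu_i(y\mid x)$. For a finite multiset $S$ of examples, write $\nu_i(S)=\prod_{z\in S}\nu_i(z)$.

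**Definition 1 (Operator induction, after Solomonoff, 2008).** The prior probability of $S$, and the *confidence* in $z$ given $S$, are

$$
W(S)=\sum_iw_i\nu_i(S),\qquad W(z\mid S)=\frac{W(S+z)}{W(S)}.
$$

Put $L(S)=-\log W(S)$ and $L(z\mid S)=-\log W(z\mid S)$. The posterior is $Q_S(i)=w_i\nu_i(S)/W(S)$. We have $W(\varnothing)\le1$, and the uniform operator gives

$$
L(S)\le |S|\log q+O(1). \tag{2}
$$

### 3.3 Low-Confidence Selection

A *pool* $D$ is a finite multiset of examples. The following is the algorithm of Wan and Mei, with a stopping test in place of a fixed budget.

> **Algorithm 1 (level $\theta'$).** Start with $T=\varnothing$. While some $z\in D\setminus T$ has $W(z\mid T)\le\theta'$, add to $T$ a least confident such example. Break ties by a fixed order on the inputs, and then on the labels.

Let $G_{\theta'}(D)$ be the number of examples selected. At level $1/2$, the algorithm stops only when every unselected example is classified correctly.

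**Definition 2.** A multiset $S$ *solves $D$ at level $\theta$* if $W(z\mid S)>\theta$ for all $z\in D\setminus S$. Let $\mathrm{OPT}_\theta(D)$ be the least size of such an $S$.

The examples in $S$ need not belong to $D$ or carry correct labels. Clearly $\mathrm{OPT}_\theta(D)\le G_\theta(D)$.

## 4 Main Results

### 4.1 Low-Confidence Selection as an Optimal Teacher

**Theorem 1 (Instance optimality).** *There is a constant $C$, depending only on $\theta,\theta',q$, with the following properties.*

1. ***Every pool.*** *For all $D$,*
$$G_{\theta'}(D)\le C\cdot\mathrm{OPT}_\theta(D)+O(1).$$
2. ***Explicit constant.*** *If $q=2$, then for all $D$,*
$$G_{1/2}(D)\le \frac{\mathrm{OPT}_\theta(D)}{1-h(\theta)}+O(1).$$
3. ***Every test distribution.*** *Let $P$ be any distribution on examples, and put $\mathrm{err}_\theta(S)=P\{z:W(z\mid S)\le\theta\}$. Build $T$ by drawing each new example from $P$ conditioned on $W(z\mid T)\le\theta'$. For every $S$, the expected number of draws until*
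$$\mathrm{err}_{\theta'}(T)\le C\cdot\mathrm{err}_\theta(S)$$
*is at most $C|S|+O(1)$.*

Part 3 allows label noise and incomputable $P$. One rule thus matches the best tradeoff between prompt size and test error, up to a constant in each coordinate.

The proof rests on an inequality between two arbitrary multisets of examples. Let $\Phi$ be a computable map from $k$ rational probability vectors to one, with output entries bounded away from zero. For $\mathbf i=(i_1,\dots,i_k)$, define the *committee*

$$
\nu_{\mathbf i}(\cdot\mid x)=\Phi\big(\nu_{i_1}(\cdot\mid x),\dots,\nu_{i_k}(\cdot\mid x)\big).
$$

**Lemma 1 (Committee inequality).** *Let $i_1,\dots,i_k$ be independent draws from $Q_S$. For all $S$ and $T$,*

$$
L(T)\le kL(S)+\sum_{z\in T\setminus S}\mathbb E\log\frac1{\nu_{\mathbf i}(z)}
+\sum_{z\in T\cap S}\mathbb E\log\frac{\prod_j\nu_{i_j}(z)}{\nu_{\mathbf i}(z)}+K(k,\Phi)+O(1).
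$$

*Proof.* Assign to each tuple $\mathbf i$ a program for $\nu_{\mathbf i}$, computably and injectively. Concatenating prefix descriptions shows that this program has weight at least $c\prod_jw_{i_j}$, where $c=2^{-K(k,\Phi)-O(1)}$. Whenever $Q_S(i)>0$,

$$
w_i=\frac{W(S)Q_S(i)}{\nu_i(S)}\ge\frac{W(S)Q_S(i)}{\nu_i(T\cap S)}.
$$

Keeping only the committee programs in the sum defining $W(T)$ gives

$$
W(T)\ge c\,W(S)^k\;\mathbb E\,\frac{\nu_{\mathbf i}(T)}{\prod_j\nu_{i_j}(T\cap S)}.
$$

Take negative logarithms and apply Jensen's inequality. ∎

*Proof of Theorem 1.* Choose a rational $\eta\in(0,\frac12)$ such that

$$
H:=h(\eta)+\eta\log(q-1)<\log(1/\theta').
$$

Then choose $k$ with $\Pr[\mathrm{Bin}(k,\theta)>k/2]\ge1-\eta$.

Use the following committee. Each member independently samples a label, and a most frequent label wins. The committee outputs the winner with probability $1-\eta$, and otherwise outputs a uniformly random other label.

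Fix $z=(x,y)$, and let $\pi$ be the probability that $y$ wins, given $\mathbf i$. Then $\nu_{\mathbf i}(z)=\pi(1-\eta)+(1-\pi)\eta/(q-1)$. By convexity,

$$
\log\frac1{\nu_{\mathbf i}(z)}\le\pi\log\frac1{1-\eta}+(1-\pi)\log\frac{q-1}{\eta}. \tag{3}
$$

The terms in Lemma 1 are of three kinds.

- Suppose $z\in T\setminus S$ and $W(z\mid S)>\theta$. After averaging over $\mathbf i$, the votes are independent and each equals $y$ with probability $W(z\mid S)$. Hence $\mathbb E\pi\ge1-\eta$, and (3) bounds the term by $H$.
- Suppose $z\in T\cap S$. Unanimous votes give $\pi\ge\prod_j\nu_{i_j}(z)$, so the term is at most $\log\frac1{1-\eta}\le H$.
- Every other term is at most $\log(q/\eta)$. Let $b$ be the number of these terms.

Now let $T$ consist of $t$ examples, each with confidence at most $\theta'$ given its predecessors. The chain rule gives $L(T)\ge t\log(1/\theta')$. Together with Lemma 1 and (2), this yields

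$$
t\big(\log(1/\theta')-H\big)\le k|S|\log q+b\log(q/\eta)+O(1). \tag{4}
$$

If $S$ solves $D$ and $T\subseteq D$, then $b=0$. This proves part 1. For part 2, take $k=1$ and $\eta=1-\theta$.

For part 3, write (4) as $t\le C_0(|S|+b)+O(1)$, and set $C=2C_0$. Let $\tau$ be the stopping time in the statement. Before time $\tau$, a new draw satisfies $W(z\mid S)\le\theta$ with conditional probability at most

$$
\mathrm{err}_\theta(S)/\mathrm{err}_{\theta'}(T)\le1/C.
$$

Apply (4) at time $\tau\wedge n$ and take expectations:

$$
\mathbb E(\tau\wedge n)\le C_0|S|+\tfrac12\mathbb E(\tau\wedge n)+O(1).
$$

Rearrange and let $n\to\infty$. ∎

The proof applies to any rule that selects examples of confidence at most $\theta'$. It uses only two properties of the prior: the uniform operator has positive weight, and a committee costs the description lengths of its members plus a constant. Computable priors can have both properties, for example a description-length prior over randomized circuits with a committee constructor.

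> **Takeaway 1.** For operator induction, the best teacher saves only a constant factor over one who supplies any low-confidence example.

### 4.2 Sharpness of the Constant

**Theorem 2 (Matching lower bound).** *Let $q=2$. There are pools $D_N$ of $N$ examples such that, for each fixed $\theta$ and $\theta'$,*

$$
G_{\theta'}(D_N)=N,\qquad \mathrm{OPT}_\theta(D_N)=\big(1-h(\theta)+o(1)\big)N.
$$

*Proof.* **The pool.** Fix $N$ inputs, encoding the numbers $1,\dots,N$. Label them one at a time. At each step, take the least confident pair $(x,y)$ with $x$ still unlabeled, given the pairs already taken, and assign the label $y$ to $x$. Break ties as in Algorithm 1.

Let $f\in\{0,1\}^N$ be the labeling and $D_N$ the resulting pool. Algorithm 1 on $D_N$ follows the same order, and each selected example has confidence at most $1/2$. Thus $G_{\theta'}(D_N)=N$, and Theorem 1(2) gives the lower bound on $\mathrm{OPT}_\theta$.

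Also $W(D_N)\le2^{-N}$. The operator that looks up $f$ has weight at least $2^{-K(f)-O(1)}$, so

$$
K(f)\ge N-O(1). \tag{5}
$$

**A codebook that hides $f$.** Fix $0<\varepsilon<1-\theta$, and put

$$
r=\lfloor\varepsilon N\rfloor,\qquad V=\binom Nr,\qquad
s=\lfloor\log(2^N/V)\rfloor=(1-h(\varepsilon))N+O(\log N).
$$

A codebook is a list $B=(B_m)_{m\in\{0,1\}^s}$ of $N$-bit words. In the *planted distribution*, $m$ is uniform, $B_m=f$, and the other words are independent and uniform. We claim that, for large $N$, some planted pair $(B,m)$ has two properties:

- (a) Every $u\in\{0,1\}^N$ is at Hamming distance exactly $r$ from at most $N$ entries of $B$.
- (b) $2^{-K(m\mid B)}\le N^{O(1)}2^{-s}$.

For fixed $u$, the number of unplanted entries at distance $r$ is binomial with mean at most 1. It reaches $N$ with probability at most $1/N!$. So (a) fails with probability at most $2^N/N!$.

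For (b), let $B$ be uniform and define

$$
P(v)=\mathbb E_B\sum_{m:B_m=v}2^{-K(m\mid B)}.
$$

This function is lower semicomputable from $N,s$ and sums to at most 1. By (1) and (5),

$$
2^{s-N}\,\mathbb E_{\rm planted}\,2^{-K(m\mid B)}=P(f)\le N^{O(1)}2^{-N}.
$$

Markov's inequality gives (b) with probability at least $1/2$. This proves the claim.

**The invented examples.** Fix such a pair. Using inputs outside the pool, let

$$
S_0=\{(\langle B,j\rangle,m_j):1\le j\le s\}.
$$

Extend the sum defining $W(S_0)$ to all programs, assigning likelihood zero wherever a program fails to output a probability vector. The extended sum is lower semicomputable in $(B,m)$ and sums to at most 1 over $m$. The conditional coding theorem and (b) give

$$
W(S_0)\le N^{O(1)}2^{-s}. \tag{6}
$$

For $u\in\{0,1\}^N$ and $1\le\rho\le N$, define a deterministic operator as follows. On the $j$-th pool input it outputs $u_j$. On $\langle B',j\rangle$ it finds the $\rho$-th entry of $B'$ at distance $r$ from $u$, and outputs the $j$-th bit of that entry's index. In all other cases it outputs 0. This operator has weight at least $2^{-N}N^{-O(1)}$.

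By (a), every $u$ at distance $r$ from $f$ has a value of $\rho$ for which the operator agrees with $S_0$. Among these $V$ words, the fraction that agree with $f$ in $t$ given positions is

$$
\prod_{j<t}\Big(1-\frac r{N-j}\Big)\ge\Big(1-\frac r{N-t}\Big)^t,
$$

provided $t<N-r$. Since $V2^{-N}>2^{-s-1}$, inequality (6) shows that every $T\subseteq D_N$ of size $t$ satisfies

$$
\frac{W(S_0+T)}{W(S_0)}\ge N^{-O(1)}\Big(1-\frac r{N-t}\Big)^t. \tag{7}
$$

**Completing the prompt.** Run Algorithm 1 at level $\theta$, starting from $S_0$. If it makes $t=\lceil\sqrt N\rceil$ steps, the left side of (7) is at most $\theta^t$. This is impossible for large $N$, because $1-r/(N-t)\to1-\varepsilon>\theta$. Hence $\mathrm{OPT}_\theta(D_N)\le s+\lceil\sqrt N\rceil$. Let $\varepsilon$ increase to $1-\theta$. ∎

The ratio $1/(1-h(\theta))$ diverges as $\theta\downarrow\frac12$. The margin required of the competing prompt is therefore necessary.

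### 4.3 Stochastic Targets and General Objectives

Wan and Mei also propose a broader principle: select examples on which the predictor differs most from the target distribution. We prove a guarantee for a family of such rules.

Let $\Pi$ be a compact set of distributions on a finite set of examples, and let $\alpha:\Pi\to\mathbb R$ be continuous. Define the objective

$$
F(S)=\max_{\pi\in\Pi}\big(\mathbb E_{z\sim\pi}L(z\mid S)-\alpha(\pi)\big).
$$

The associated rule draws the next example from a distribution attaining the maximum for the current prompt. Repeats are allowed. Two cases are of particular interest.

- For any target $\mu$, computable or not, take $F(S)=\max_z\log(\mu(z)/W(z\mid S))$, where $\mu(z)=\mu(y\mid x)>0$. The rule selects the example of largest discrepancy.
- Take $F(S)$ to be the mean loss on the hardest $\varepsilon$-fraction of a pool. The rule samples uniformly from that fraction.

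**Theorem 3 (General objectives).** *Let $T_j$ consist of the first $j$ selected examples. For all $S$ and $t\ge1$,*

$$
\frac1t\sum_{j<t}\mathbb E\,F(T_j)\le F(S)+O\!\left(\sqrt{\frac{|S|+1}{t}}\right).
$$

*The implicit constant does not depend on $\Pi$, $\alpha$ or the set of examples.*

*Proof.* Use the committee $\nu_{\mathbf i}(z)=\big(1+\sum_j\nu_{i_j}(z)\big)/(k+q)$. Put $p=W(z\mid S)$. Replacing each $\nu_{i_j}(z)$ by an independent Bernoulli variable with that mean, and using convexity, gives

$$
\mathbb E\frac1{\nu_{\mathbf i}(z)}\le\mathbb E\frac{k+q}{1+\mathrm{Bin}(k,p)}\le\frac{k+q}{(k+1)p}.
$$

Apply Jensen's inequality and Lemma 1, bounding the products in its second sum by 1. For every $T$ of size $t$,

$$
L(T)\le\sum_{z\in T}L(z\mid S)+kL(S)+t\log\frac{k+q}{k+1}+O(\log(k+2)). \tag{8}
$$

If $\pi$ attains $F(T_j)$, then

$$
F(T_j)-F(S)\le\mathbb E_{z\sim\pi}\big[L(z\mid T_j)-L(z\mid S)\big].
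$$

Sum over $j<t$ and take expectations. By the chain rule, the result is at most $\mathbb E\big[L(T_t)-\sum_{z\in T_t}L(z\mid S)\big]$. Now use (8) and (2) with $k=\lfloor\sqrt{t/(|S|+1)}\rfloor$. ∎

### 4.4 Few-Shot Complexity as Communication Complexity

We next identify what the optimal number of examples measures. Let $\mathcal F$ be a finite class of binary labelings of a finite input set, and let $D_f$ be the graph of $f\in\mathcal F$.

Suppose Alice holds $f$, Bob holds $x$, and they share random coins. Let $R(\mathcal F)$ be the least length of a single message from Alice that lets Bob output $f(x)$ with probability at least $2/3$, for every $f$ and $x$.

**Theorem 4 (Characterization).** *For $q=2$ and every such class,*

$$
\Omega(R(\mathcal F))-O(1)\le\max_f\mathrm{OPT}_\theta(D_f)\le\max_fG_\theta(D_f)\le O\big(R(\mathcal F)+K(\mathcal F)\big).
$$

*Proof.* For the lower bound, put $s=1+\max_f\mathrm{OPT}_\theta(D_f)$ and $\gamma=\theta-\frac12$. Alice chooses an optimal $S$ for her $f$.

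The shared coins list independent programs drawn from $w/W(\varnothing)$. Alice accepts each listed program $i$ with probability $\nu_i(S)$, and sends the position of the first one accepted. That program has distribution $Q_S$. By (2), $s+O(1)$ bits suffice except with probability $\gamma/4$.

The coins also hash the inputs into $\lceil4s/\gamma\rceil$ buckets. For each bucket, Alice sends the label of an example of $S\cap D_f$ in that bucket, or reports that there is none. Bob uses the label in his bucket if there is one. Otherwise he samples from the chosen operator.

Another input from $S\cap D_f$ shares his bucket with probability at most $\gamma/4$. He therefore succeeds with probability at least $\frac12+\frac\gamma2$. A constant number of repetitions gives $R(\mathcal F)=O(s)$.

For the upper bound, choose a rational $\eta\in(0,\frac12)$ with $h(\eta)<\log(1/\theta)$. Repetition gives a protocol with $d=O(R(\mathcal F))$ bits and error at most $\eta/2$. There are finitely many deterministic $d$-bit protocols, so we may make the coins uniform on a finite set $[n]$ while keeping the error at most $\eta$. Exhaustive search finds such a protocol from $\mathcal F$ and $d$.

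Each coin value and message define an operator: output Bob's answer, flipped with probability $\eta$. Its weight is at least $2^{-K(\mathcal F)-O(d+1)}/n$. For each coin value, keep only the message Alice sends for $f$. Jensen's inequality gives, for all $T\subseteq D_f$,

$$
L(T)\le K(\mathcal F)+O(d+1)+|T|\,h(\eta).
$$

The output of Algorithm 1 has $L(T)\ge|T|\log(1/\theta)$, and the bound follows. ∎

Consider two classes on $2^n$ inputs, both with $K(\mathcal F)=O(\log n)$.

- Thresholds have $R=\Theta(n)$ (Miltersen et al., 1998). They require $\Theta(n)$ examples in the worst case, although two examples identify a threshold within its class.
- Indicators of a single point have $R=O(1)$, by hashing. They require $O(\log n)$ examples, although most have complexity at least $n-O(1)$.

Feldman and Xiao (2015) showed that $R(\mathcal F)$ is also, up to constants, the sample complexity of learning $\mathcal F$ with pure differential privacy at fixed accuracy and privacy parameters.

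> **Takeaway 2.** The number of examples needed is governed by the randomized communication cost of the task, which can be far below its description length.

### 4.5 The Sequential Solomonoff Predictor

Now let a prompt be any binary string $p$, with examples appended by concatenation. Confidence is

$$
M(z\mid p)=\frac{M(pxy)}{\sum_{y'}M(pxy')}.
$$

Consider pools with distinct inputs of at most $\ell$ bits, where $\ell\ge2$. Define $G^M_{\theta'}$ and $\mathrm{OPT}^M_\theta$ as before, with the optimum taken over ordered lists of examples whose inputs have at most $\ell$ bits.

**Theorem 5 (Sequential prediction).**

1. ***One example per bit.*** *If any string $p$ gives confidence above $\theta$ on all of $D$, then*
$$G^M_{\theta'}(D)\le\frac{|p|+\ell+O(\log(|p|+\ell))}{\log(1/\theta')}.$$
2. ***Ratio in examples.*** *For every pool, $G^M_{\theta'}(D)=O\big(\ell\,(\mathrm{OPT}^M_\theta(D)+1)\big)$.*
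3. ***Sharpness.*** *For $q=2$, the leading constant in part 1 is optimal at $\theta'=1/2$, and the order $\ell$ in part 2 is optimal.*
4. ***Stochastic targets.*** *Let $\mu$ be an operator and $n\ge2$. Repeatedly append any example, of any length, with $M(z\mid p)\le(1-1/n)\mu(z)$. This stops after $O(n(K(\mu)+\log n))$ steps. The prediction is then within total variation $1/n$ of $\mu$ on every input.*

*Proof.* We use Lemmas 2 and 3 of Appendix B.

For part 1, Lemma 3 turns $p$ into a classifier that is correct on $D$ and has complexity at most $|p|+\ell+O(\log(|p|+\ell))$. Apply Lemma 2 to this classifier with $\lambda=\theta'$ and empty initial prompt.

For part 2, apply Lemma 3 to an optimal list of $s$ examples, and correct the classifier on the pool examples that occur in the list. The result has complexity $O(\ell(s+1))$, and Lemma 2 applies again.

For part 4, use Lemma 2 with $\lambda=1-1/n$. At termination $M(z\mid p)>(1-1/n)\mu(z)$ for all $z$, which gives the total variation bound.

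For part 3, let $r$ be large and $k=2^r$. The inputs encode all pairs $(a,b)$ of $r$-bit strings, with $\ell=4r+1$. The label of $(a,b)$ is $u_a$, for a table $u\in\{0,1\}^k$.

Construct $u$ along the run of the algorithm. At each step, take the least confident example that has an unselected input and agrees with the entries fixed so far, and fix its entry. During each of the first $k$ steps some entry is still free, so the selected confidence is at most $1/2$. Fix any remaining entries arbitrarily. Then $G^M_{\theta'}(D)\ge k$.

We give two competing prompts.

- Write $u$ verbatim, then append pool examples of confidence at most $\theta$ while any exist, allowing repeats. A program of complexity $O(\log r)$ reads the labels from the initial prompt. By Lemma 2, only $O(\log r)$ examples are appended. The prompt has $k+O(r\log r)$ bits, so part 1 is sharp.
- Split $u$ into $\lceil k/r\rceil$ blocks $b_0,b_1,\dots$ of $r$ bits, padding the last. Start with the pool examples whose inputs are $(j,b_j)$, and continue with Algorithm 1 at level $\theta$. The labels can again be read from the initial prompt, so only $O(\log r)$ further steps occur. Thus $\mathrm{OPT}^M_\theta(D)=O(k/\ell)$, and part 2 is sharp. ∎

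> **Takeaway 3.** For the sequential predictor, any successful instruction can be replaced by roughly one low-confidence example per bit.

## 5 Comparison with Baselines

Theorem 1 depends on both the prior and the selection rule.

**A non-universal prior.** Take inputs $u_0,u_1,v_1,\dots,v_n$, all labeled 1. Give the correct hypothesis weight $4^{-n-1}$. For each $j\le n$ and $e\in\{0,1\}$, give weight $4^{-j}/2$ to the hypothesis that errs exactly on $v_j$ and $u_e$.

After $v_1,\dots,v_{j-1}$ are selected, $v_j$ has confidence at most $1/4$, and every other example has confidence above $1/2$. Algorithm 1 therefore takes $n$ examples. The two examples $u_0,u_1$ give confidence 1 everywhere.

**Random selection.** Return to $W$ with $q=2$. For every $\varepsilon>0$, the pigeonhole principle gives distinct inputs $a,b$ with

$$
\sum_iw_i\,|\nu_i(0\mid a)-\nu_i(0\mid b)|\le\varepsilon.
$$

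Put $z=(a,0)$ and $z'=(b,1)$. If $S$ consists of copies of one example, a constant operator gives $W(S)=\Omega(1)$. Hence $W(z\mid S)+W(z'\mid S)=1\pm O(\varepsilon)$, and for small $\varepsilon$ the two confidences cannot both exceed $\theta$. On a pool with $N$ copies of $z$ and one of $z'$, random selection needs at least $N/2$ examples on average.

**High-confidence selection.** Take $N$ copies of each of $z$ and $z'$. Suppose the rule first selects $z$, whose confidence is then at least $\frac12-O(\varepsilon)$. After $j$ copies its confidence is $m_{j+1}/m_j$, where $m_j=\sum_iw_i\nu_i(z)^j$.

This ratio is nondecreasing by Cauchy–Schwarz. Its first increase is at least the prior variance of $\nu_i(z)$, which the two constant operators bound away from zero. For small $\varepsilon$, the rule therefore selects all $N$ copies of $z$ first, and needs at least $N$ examples.

On both pools, the operator that outputs 0 only on $a$ gives $G_\theta=O(K(a))$, independently of $N$. Both baselines thus have unbounded ratio to the optimum.

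## 6 Conclusion

For operator induction, low-confidence selection is within a constant factor of the best prompt on every dataset. For removing all binary classification errors, the exact factor is $1/(1-h(\theta))$. For the sequential predictor, a competitor can gain a factor of order $\ell$ by writing information into its inputs, and no more. These results prove a strong form of the selection principle of Wan and Mei for the ideal predictors that motivated it.

## Appendix

### A Limitations

The theorems concern ideal predictors. We neither use nor prove the claim that trained LLMs approximate them. Additive constants depend on the reference machine and may matter for very short prompts. Theorem 2 uses examples from outside the pool. We do not determine the best constant when the competitor is restricted to the pool, or when $\theta'=\theta$.

### B Two Lemmas about the Solomonoff Prior

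The halving argument does not apply directly to $M$, because inputs also change its posterior. The first lemma replaces that argument.

**Lemma 2 (Runs of underestimated examples).** *Let $\mu_p$ be an operator computed uniformly from the string $p$, and let $K(\mu)$ be the complexity of this family. Let $\lambda\in(0,1)$ be rational. Suppose that $p_j=p_{j-1}x_jy_j$ and*

$$
M\big((x_j,y_j)\mid p_{j-1}\big)\le\lambda\,\mu_{p_0}(y_j\mid x_j)\qquad(1\le j\le t).
$$

*Then*

$$
t\log(1/\lambda)\le K(\mu)+K(|p_0|)+K(\lambda)+O(\log(t+2)).
$$

*Proof.* Assume $t\ge1$, and put $\kappa=\lambda(1+1/t)$. Fix a string $p$ of length $|p_0|$. Call a step from $v$ to $vxy$ *low at stage $\tau$* if

$$
M_\tau(vxy)\le\kappa\,\mu_p(y\mid x)\,M_\tau(vx).
$$

For a list $g$ of examples, let $A_\sigma(v,g)$ be the maximum of $M_\tau(vg)$ over those stages $\tau\le\sigma$ at which every step of $g$, starting from $v$, is low. Set it to zero if there is no such stage. We claim that

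$$
\sum_{g\text{ of }r\text{ examples}}A_\sigma(v,g)\le\kappa^rM_\sigma(v). \tag{9}
$$

For $r=0$ this is an equality. For $r>0$, fix the first example $(x,y)$. If its step is never low up to stage $\sigma$, it contributes nothing. Otherwise, let $\tau\le\sigma$ be the last stage at which it is low. Then $A_\sigma(v,xyg')\le A_\tau(vxy,g')$. By induction, the sum over $g'$ is at most

$$
\kappa^{r-1}M_\tau(vxy)\le\kappa^r\mu_p(y\mid x)M_\sigma(vx).
$$

Summing over $y$, and then over the prefix-free set of inputs, proves (9).

For $|p|=|p_0|$ and lists $g$ of $t$ examples, define

$$
P(pg)=\kappa^{-t}\sup_\sigma A_\sigma(p,g).
$$

This function is lower semicomputable from $\mu,|p_0|,\lambda,t$. By (9), its total is at most $\sum_{|p|=|p_0|}M(p)\le1$.

Normalization only increases conditional probabilities, and $M$ is positive. Hence the given run satisfies

$$
M(p_j)<\kappa\,\mu_{p_0}(y_j\mid x_j)\,M(p_{j-1}x_j)
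$$

for each $j$. All its steps are therefore low at every sufficiently late stage, so $P(p_t)=\kappa^{-t}M(p_t)$. By (1), $\kappa^{-t}\le2^{K(P)+O(1)}$. Finally, $\lambda^{-t}\le e\,\kappa^{-t}$. ∎

The second lemma converts a prompt into a program, although $M$ is incomputable.

**Lemma 3 (From prompts to programs).** *For every string $p$ and $\ell\ge2$, there is a total computable classifier $g$ with*

$$
K(g)\le K(p)+\ell+O(\log(|p|+\ell))
$$

*such that $g(x)=y$ whenever $|x|\le\ell$ and $M((x,y)\mid p)>\theta$.*

*Proof.* By (1), there is an integer $d=K(p)+\ell+O(1)$ such that $M(pxy)\ge2^{-d}$ for all labels $y$ and all inputs with $|x|\le\ell$. Put

$$
\Delta=(\theta-\tfrac12)2^{-d},\qquad Z=\sum_{|x|\le\ell,\;y}M(pxy).
$$

Applying (1) to the restriction of $M$ to strings of length $|p|$ gives

$$
Z\le M(p)\le2^{-K(p)+K(|p|)+O(1)}.
$$

Thus $j=\lceil Z/\Delta\rceil-1$ has at most $\ell+K(|p|)+O(1)$ bits.

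Given $p,\ell,d,j$, find the first stage $\tau$ at which the corresponding sum for $M_\tau$ exceeds $j\Delta$. The total mass still missing from that sum is less than $\Delta$. For $|x|\le\ell$, let $g(x)$ be a label maximizing $M_\tau(pxy)$. Use a fixed label on longer inputs. This description has the stated length.

Suppose $M((x,y)\mid p)>\theta$, and write $Z_x=\sum_{y'}M(pxy')\ge2^{-d}$. Then

$$
M_\tau(pxy)>\theta Z_x-\Delta\ge Z_x/2.
$$

Every other label has mass less than $Z_x/2$, so $g(x)=y$. ∎
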